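# Sharp Trade-offs between Nuisance Accuracy and Computation under Self-Concordant Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage learning methods usually require a nuisance estimate with error $n^{-1/4}$. We show that computation can force this requirement in a problem that statistically needs no nuisance estimate. The problem is to learn the best treatment rule from a randomized trial, in a generalized partially linear model with a $d$-dimensional target and a pseudo self-concordant loss. Exhaustive search has regret $\sqrt{d/n}$. Given a black-box nuisance estimate with $L^p$ error $r$ and $n=d^s$ observations, with $s$ large enough in terms of $p$, the best regret in polynomial time is
$$\sqrt{d/n}+r^p e^{-\Theta(s)},$$
up to a logarithm in the first term. The oracle rate is therefore efficiently attainable exactly when the nuisance converges at the rate $n^{-1/(2p)}$. The upper bound needs no eigenvalue, margin or localization assumption. The lower bound assumes that noisy XOR is hard, and it has an unconditional counterpart for statistical queries. Semi-parametric logistic regression is the main example.

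## 1 Introduction

A two-stage learner fits a nuisance function by any available method and then minimizes a convex loss for the parameter of interest. The central question about such learners is how accurate the first stage must be. Double machine learning and orthogonal statistical learning (OSL) give the familiar answer $n^{-1/4}$ (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023). Liu, Cinelli and Harchaoui (2022) proved guarantees of this kind for pseudo self-concordant losses in growing dimension. For their nonlinear example, semi-parametric logistic regression, they obtained only a slow rate.

The question becomes sharper when the model is used to choose treatments. Let $W$ be a vector of covariates and $X=X(W)\in\mathbb R^d$ a feature map. Let the treatment $T\in\{-1,1\}$ be assigned by a fair coin. Suppose that the outcome $Y\in[0,1]$ satisfies
$$\mathbb E[Y\mid W,T]=\mu\big(g_0(W)+T\tau(W)\big),\qquad \tau:=\theta_0^\top X. \tag{1}$$
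The increasing link $\mu=\psi'$ is known, and the baseline $g_0$ is the nuisance. The associated loss is $\psi(g+T\theta^\top X)-Y(g+T\theta^\top X)$. A rule $\pi(W)\in\{-1,1\}$ is judged by its regret
$$\operatorname{Reg}(\pi):=\mathbb E\big[\mu(g_0+|\tau|)-\mu(g_0+\pi\tau)\big].$$

Write $\pi_\theta:=\operatorname{sign}(\theta^\top X)$, with $\operatorname{sign}(0)=1$. The maximizer of $\sum_i\pi_\theta(W_i)T_iY_i$ has regret $O(\sqrt{d/n})$ and never uses the nuisance (Manski, 1975; Kitagawa and Tetenov, 2018). This is the oracle rate: by Assouad's lemma, it is unimprovable even when $g_0$ is known. However, the maximization is a combinatorial search. The tractable alternatives use an estimate $\hat g$ and pay for its error. We determine how much of this payment is unavoidable.

The optimal procedure has the following form.

> **Certification Meta-Algorithm**
>
> - *Nuisance parameter.* Obtain $\hat g$ from a separate sample, by any method.
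> - *Target parameter.* At a candidate $\theta$, divide the residuals by the size of the fitted effect. Test whether they correlate with low-degree polynomials more than the nuisance error can explain. If they do not, output $\theta$. If they do, convert the offending polynomial into a hyperplane that separates $\theta$ from $\theta_0$, and continue.

Our contribution is a characterization of the regret attainable in polynomial time. Theorem 1 shows that an $L^p$ error $r$ costs only $r^p$, and that each additional polynomial degree reduces this cost by a constant factor. Theorems 2 and 3 show that neither the power of $r$ nor the geometric form of the reduction can be improved. In particular, under the usual $L^2$ guarantee, $n^{-1/4}$ is a computational threshold.

Section 2 states the assumptions and results. Section 3 compares them with earlier work, Section 4 gives examples, and Section 5 concludes. Complete proofs are in the Appendix.

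## 2 Main Results

We fix notation, list the assumptions, and then state the results with an outline of their proofs.

### 2.1 Preliminaries

**Notation.** We condition on the first-stage sample, so that $\hat g$ is fixed. The learner receives $\hat g$ and $n$ independent observations, and $d\ge2$. Constants $c,C$, and those hidden by $\lesssim$, depend only on $(\mu,B,R)$ in Assumption 1. Further dependence is shown by a subscript. For a confidence level $\delta\in(0,1)$, put $\iota:=\log(ednM/\delta)$, with $M$ as in Assumption 2.

**Models of computation.** A *polynomial-time learner* runs in time polynomial in the size of its input. It may output any rule that can be evaluated in polynomial time.

A *statistical query* (SQ) learner (Kearns, 1998) does not see the sample. It adaptively chooses functions $\phi(W,T,Y)\in[-1,1]$ and receives $\mathbb E\phi$ up to an adversarial error, whose maximal size is called the tolerance.

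**Noisy XOR.** An $m$-XOR equation on $N$ variables consists of a uniform $m$-subset $I\subset[N]$ and a sign. In the *planted* case, the sign is $\prod_{i\in I}\varsigma_i$, flipped independently with probability $1/4$, where $\varsigma\in\{-1,1\}^N$ is a uniform secret. In the *null* case, the sign is uniform and independent.

**Conjecture X.** *For every sufficiently large fixed $m$, no family of polynomial-size circuits distinguishes $\lceil N^{m/3}\rceil$ planted equations from null equations with advantage $1/2$ for infinitely many $N$.*

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). Known efficient algorithms need about $N^{m/2}$ equations. Feldman et al. (2018) and Kothari et al. (2017) prove corresponding lower bounds in restricted models, and Bangachev et al. (2024) relate the problem to learning parity with noise.

### 2.2 Assumptions

**Assumption 1 (Pseudo self-concordance).** The link $\mu:[-2B,2B]\to(0,1)$ is three times continuously differentiable, $\mu'>0$, and $|\mu''|\le R\mu'$ for some $R\ge1$.

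This is the condition $|\psi'''|\le R\psi''$ of Bach (2010). Every smooth link with positive derivative satisfies it for some $R$. We write $L:=\max\mu'$ and $\kappa:=\min\mu'/L\ge e^{-4RB}$.

**Assumption 2 (Boundedness).** We have $\|\theta_0\|_2\le1$, $\|X\|_2\le M$ for some $M\ge1$, and $|\tau|,|g_0|,|\hat g|\le B$.

The law of $X$ is otherwise arbitrary, and $M$ enters the bounds only through its logarithm. The last assumption is used only for lower bounds.

**Assumption 3 (Curvature).** There is $g_\star\in(-B,B)$ with $(\log\mu')''(g_\star)\ne0$.

In other words, the ratio $\psi'''/\psi''$ is not constant. The logistic, probit and complementary log-log links qualify. Affine and exponential links do not. Some such condition is needed, since convex losses that are free of the baseline are known for the identity and log links (Chen et al., 2017).

### 2.3 Main Results

Let $\omega:=\min\{1,R|\hat g-g_0|\}$.

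**Theorem 1 (Upper bound).** *Suppose that Assumptions 1 and 2 hold. Let $j\ge1$ and $k\ge0$ be integers, and let $\varrho\le1$ be a known bound on $\|\omega\|_{L^{2j}}$. An algorithm with running time $\operatorname{poly}(n,d^{\,j+k},\iota)$ returns $\hat\theta$ such that, with probability at least $1-\delta$, both of the following hold:*
$$\operatorname{Reg}(\pi_{\hat\theta})\lesssim\sqrt{\frac{d\iota}{n}}+\varrho^2, \tag{2}$$
$$\operatorname{Reg}(\pi_{\hat\theta})\lesssim\sqrt{\frac{d\iota}{n}}+C^j\left[e^{-ck}\varrho^{2j}+\varrho\,\frac{(d+1)^{2(j+k)}\iota}{\sqrt n}\right]. \tag{3}$$
*In particular, suppose that $\|\hat g-g_0\|_{L^p}\le r$ with $1\le p<\infty$, and take $j=\lceil p/2\rceil$. Whenever $n\ge(d+1)^{9j(j+k)}\iota^{4j}$,*
$$\operatorname{Reg}(\pi_{\hat\theta})\le C_p\left[\sqrt{\frac{d\iota}{n}}+e^{-ck}r^p\right]. \tag{4}$$
*For $p\le2$ and $k=0$, the bound (4) holds for every $n$.*

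Below, an *instance* is a distribution satisfying (1) and Assumption 2, with binary $Y$, $M=d^2$ and $\hat g\equiv g_\star$.

**Theorem 2 (Lower bound in polynomial time).** *Suppose that Assumptions 1 and 3 and Conjecture X hold. Fix $p\in[1,\infty)$, an integer $s\ge1$, and a polynomial-time learner that uses at most $d^s$ observations. For all large $d$ and all $r\in(0,1]$, there is an instance with $\|\hat g-g_0\|_{L^p}\le r$ on which, with probability at least $1/3$,*
$$\operatorname{Reg}(\hat\pi)\ge e^{-Cs}r^p.$$

**Theorem 3 (Unconditional SQ lower bound).** *Under Assumptions 1 and 3, there is $r_0\in(0,1/2]$ with the following property. Let $k\ge1$ be an integer, $\rho\in(0,r_0]$, $\alpha\in(0,1]$ and $d\ge(k/\rho)^C$. Consider any SQ learner that makes at most $d^k$ queries of tolerance $d^{-k}$. There is an instance with $|\hat g-g_0|\le\rho$ and $\mathbb P(\hat g\ne g_0)\le\alpha$ on which, with probability at least $1/2$,*
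$$\operatorname{Reg}(\hat\pi)\ge\alpha\rho^{Ck}.$$

Theorems 1 and 2 together give the announced characterization.

**Corollary 4 (Computational threshold).** *Suppose that Assumptions 1 and 3 and Conjecture X hold, and fix $p\in[1,\infty)$. Let $n=d^s$, $M=d^2$ and $d\to\infty$, where $s$ is a fixed integer that is large enough in terms of $p$. For $p\le2$, any $s\ge1$ is allowed.*

1. *Under an $L^p$ error $r\le1$, regret $C_p[\sqrt{d\log n/n}+e^{-c_ps}r^p]$ is attainable in polynomial time with probability $0.9$. Regret below $e^{-Cs}r^p$ is not.*
2. *If $r=n^{-\varphi}$, then regret $\tilde O(\sqrt{d/n})$ is attainable in polynomial time for all large $s$ if and only if $\varphi\ge1/(2p)$.*

*Proof.* Apply (4) with the largest $k$ satisfying $9j(j+k)<s$. If $p\le2$ and $s\le9$, use $k=0$. With Theorem 2, this proves the first claim. If $\varphi\ge1/(2p)$, then $r^p\le n^{-1/2}$. Otherwise $r^p/\sqrt{d/n}=d^{\,s(1/2-p\varphi)-1/2}$, which grows polynomially in $d$ once $s$ is large. ∎

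The upper bound rests on the following observation: self-concordance makes the influence of a baseline error proportional to the treatment effect. For $|g|\le B$, define
$$m_g(a):=\frac{\mu(g+a)-\mu(g-a)}{2L}\quad(|a|\le B),\qquad m_g(a):=\frac aB\,m_g(B)\quad(|a|>B).$$

**Lemma 5.** *Every chord of $m_g$ has slope in $[\kappa,1]$. Moreover,*
$$|m_g(a)-m_{g'}(a)|\le\min\{1,R|g-g'|\}\,|a|.$$

We have $\mathbb E[TY\mid W]=Lm_{g_0}(\tau)$, and Lemma 5 gives
$$2\kappa L\,\mathbb E\big[|\tau|\mathbf 1\{\pi\tau<0\}\big]\le\operatorname{Reg}(\pi)\le2L\,\mathbb E\big[|\tau|\mathbf 1\{\pi\tau<0\}\big]. \tag{5}$$
A wrong decision requires the fitted effect to have a relative error of order one. Polynomial tests bound the $2j$-th moment of this relative error by that of $\omega$, so Markov's inequality produces the power $\varrho^{2j}$. A further polynomial factor of degree $k$ distinguishes a wrong sign from a wrong size and gains $e^{-ck}$.

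The next proposition records the outcome. Let $\gamma:=c/(nM)$, and let $\Theta_\gamma$ be the set of points of $(\gamma/d)\mathbb Z^d$ with norm at most $3$.

**Proposition 6 (Certify or cut).** *In the setting of Theorem 1, there is a procedure with running time $\operatorname{poly}(n,d^{\,j+k},\iota)$ and the following property. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta_\gamma$, one of two outcomes occurs:*

- *it accepts $\theta$, and $\pi_\theta$ satisfies (2) and (3);*
- *it returns $G\ne0$ with $G^\top(\theta_0-\theta)\ge2\gamma\|G\|_2$.*

The lower bounds use a converse to Lemma 5. By mixing nearby baselines, one can produce any small multiplicative distortion of the effect while keeping the mean outcome fixed.

**Lemma 7.** *Under Assumptions 1 and 3, there are $r_0\le1/2$ and $c_0\le\min\{1/4,B\}$ with the following property. For each $\rho\in(0,r_0]$ there are $\bar\mu$ in the range of $\mu$ and $\bar\beta\in[\kappa L,L]$ such that, whenever $|\tau|\le c_0\rho$ and $|w-1|\le c_0\rho^2$, some random variable $g\in\{g_\star-\rho,g_\star,g_\star+\rho\}\subset[-B,B]$ satisfies*
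$$\mathbb E\,\mu(g\pm\tau)=\bar\mu\pm\bar\beta w\tau.$$

We choose the distortion $w(X)$ so that it cancels every low-degree correlation between the features and the outcome. A small subgroup is still harmed by treatment, and a learner that finds this subgroup must detect a high-degree dependence.

## 3 Discussion

**Table 1.** The nuisance term in the regret. In the second row, $k$ is large relative to $p$. In the third row, $r$ is below a small constant.

| First-stage guarantee | Unlimited computation | Cost $d^{\Theta(k)}$ | Accuracy for the oracle rate in polynomial time |
|---|---|---|---|
| None | $0$ | $e^{-\Theta(k)}$ | not attainable |
| $L^p$ error $r$ | $0$ | $r^pe^{-\Theta(k)}$ | $n^{-1/(2p)}$ |
| $L^\infty$ error $r$ | $0$ | $r^{\Theta(k)}$ | $n^{-\varphi}$ for any $\varphi>0$ |

**The exponent and its cost.** Table 1 shows that the best exponent is set by the norm in which the first stage is accurate. A large exponent is necessarily expensive. Theorem 3 with $\rho=r$ and $\alpha=1$ shows that the exponent $p$ costs $d^{\Omega(p)}$ in the SQ model, even under a sup-norm guarantee.

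**Orthogonal statistical learning.** Regret is at most a constant times the square root of the excess risk of the loss. The slow rate of Liu et al. (2022) therefore gives a nuisance term $r$, under their localization and eigenvalue conditions. Orthogonal losses for nonlinear links (Nekipelov et al., 2022; Foster and Syrgkanis, 2023; Ge and Díaz, 2026) improve it to $r^2$, with errors measured in $L^4$ or with further conditions on the design. Theorem 1 gives $r^2$ from an $L^2$ error and $r^4$ from an $L^4$ error, for arbitrary designs.

Higher-order orthogonality (Mackey et al., 2018; Bonhomme et al., 2024; Jin et al., 2025) raises the exponent by estimating the parameter better. That route is closed here. Lemma 7 with constant $w$ shows that the size of a small effect cannot be learned beyond a relative error of order $r^2$. Our gain concerns its sign.

Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025; Gu et al., 2026) are information-theoretic. We borrow their device of drawing the nuisance at random on many small cells. In our problem, however, the information-theoretic cost of the nuisance is zero.

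**Learning halfspaces with noise.** The closest algorithmic work is that of Diakonikolas et al. (2020). They refute a candidate halfspace by reweighting with squared polynomials and feed the refutation to a convex optimizer. They assume concentration and anti-concentration of the design. We use the same architecture, but our tests, their calibration to the nuisance error and their distribution-free analysis are different. Deleting high-leverage points is a classical device; see Dunagan and Vempala (2004).

SQ lower bounds by moment matching are known for Massart noise (Diakonikolas and Kane, 2022; Diakonikolas et al., 2022). Those constructions do not constrain the regression function to lie within a factor $1\pm r^2$ of a linear one, as model (1) requires here. The encoding of XOR constraints as sparse features follows Daniely (2016). The use of codes to put a large atom in a distribution with limited independence appears in Benjamini et al. (2012). Lemma 7 is a quantitative form of the non-collapsibility studied by Gail et al. (1984).

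## 4 Applications and Examples

### 4.1 Semi-Parametric Logistic Regression

Let $\mu(u)=(1+e^{-u})^{-1}$. Then $|\mu''|\le\mu'$ and $(\log\mu')''=-2\mu'$, so Assumptions 1 and 3 hold.

Suppose that the first stage fits a predictor $\hat g(W)+T\tilde\tau(W)$, with both parts bounded by $B$, and that its logistic excess risk is at most $\mathcal E$. The loss has curvature at least $\kappa L$ and $T$ is symmetric, so
$$\|\hat g-g_0\|_{L^2}^2\le\mathbb E\big[(\hat g-g_0+T(\tilde\tau-\tau))^2\big]\lesssim\mathcal E.$$
The resulting guarantee for the plug-in rule $\operatorname{sign}(\tilde\tau)$ is a regret of order $\sqrt{\mathcal E}$. The bound (2) improves this to
$$\operatorname{Reg}(\pi_{\hat\theta})\lesssim\sqrt{d\iota/n}+\mathcal E.$$
The only test needed for (2) is a weighted least-squares regression of the residuals on the features.

### 4.2 Sup-Norm Guarantees and Learning without a First Stage

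Suppose that $\|\hat g-g_0\|_\infty\le r$, with $r$ below a small constant. Take $k=0$ and $j=\lceil\log(1/\varepsilon)/\log(1/r)\rceil$ in (3). Up to logarithms, regret $O(\varepsilon)$ is then attained with sample size and time
$$d^{\,O(1+\log(1/\varepsilon)/\log(1/r))}\operatorname{poly}(1/\varepsilon).$$
By Theorem 3, SQ learners need an exponent of the same order when $d$ is large.

Without a first stage, take $\hat g=0$, $\varrho=j=1$ and $k\asymp\log(1/\varepsilon)$. This gives a distribution-free learner of cost $d^{\,O(\log(1/\varepsilon))}$. Theorem 3 with $\rho=r_0$ and $\alpha=1$ matches this cost as well.

## 5 Conclusion

For learning treatment rules under a self-concordant loss, an accurate first stage substitutes for computation. We determined the exact power of the nuisance error in the polynomial-time regret, and its dependence on $\log n/\log d$ up to constants in the exponent.

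The lower bound for general algorithms is conditional on Conjecture X, and the unconditional one concerns only statistical queries. The sharp constants in the exponents remain open, as does the extension to observational data with an estimated propensity score.

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.
- S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
- K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
- I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
- S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.
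- S. Chen, L. Tian, T. Cai, and M. Yu. A general statistical framework for subgroup identification and comparative treatment scoring. *Biometrics*, 73, 2017.
- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022.
- I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467, 2020.
- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.
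- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47, 2018.
- D. Foster and V. Syrgkanis. Orthogonal statistical learning. *The Annals of Statistics*, 51, 2023.
- M. Gail, S. Wieand, and S. Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71, 1984.
- J. Ge and I. Díaz. Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412, 2026.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
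- J. Jin, L. Mackey, and V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.
- J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.
- T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.
- P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- L. Liu, C. Cinelli, and Z. Harchaoui. Orthogonal statistical learning with self-concordant loss. *COLT*, 2022.
- L. Mackey, V. Syrgkanis, and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.
- C. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3, 1975.
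- D. Nekipelov, V. Semenova, and V. Syrgkanis. Regularised orthogonal machine learning for nonlinear semiparametric models. *The Econometrics Journal*, 25, 2022.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

---

# Appendix

Appendix A proves the upper bound, and Appendix B proves the two lower bounds. Auxiliary notation is local to each. Appendix C lists the standard tools (T1)–(T4) that they use.

## A Proof of Theorem 1

*Proof of Lemma 5.* For $|a|\le B$ we have $m_g(a)=(2L)^{-1}\int_{-a}^a\mu'(g+u)\,du$. Hence $m_g'\in[\kappa,1]$, and self-concordance gives $|\partial_gm_g(a)|\le R|m_g(a)|\le R|a|$. Also, $m_g(a)/a$ and $m_{g'}(a)/a$ both lie in $[\kappa,1]$, so they differ by at most one. The linear extension preserves these properties. ∎

We now prove Proposition 6. We may assume $d\iota<n$, since otherwise (2) and (3) are trivial. Put
$$K:=j+k,\quad \lambda:=\frac1{16^Kn},\quad \alpha:=\frac{\kappa^2}4,\quad \eta:=\frac{\alpha^3}{32},\quad C_1:=\frac{64}{\kappa^4},\quad C_2:=\frac{18}{\eta\kappa}.$$
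Fix a constant $\nu>0$ with $C_1\nu^2\le1/4$ and $(2C_2+2/\eta)\nu^2\le\eta$. Let $\mathcal T$ consist of $B,B/2,B/4,\dots$, down to the first value $t_{\min}\le B\sqrt{d\iota/n}$.

**Normalization.** Fix $\theta\in\Theta_\gamma$ and $t\in\mathcal T$. Let $a:=\theta^\top X$ and $s:=\operatorname{sign}(a)/(|a|+t)$. The learner can compute
$$x:=sX,\qquad z:=sTY/L,\qquad v:=\theta^\top x\in[0,1],\qquad \hat b:=s\,m_{\hat g}(a)\in[0,1].$$
The analysis also uses
$$y:=\theta_0^\top x,\qquad u:=y-v,\qquad b:=\mathbb E[z\mid W]=s\,m_{g_0}(\tau),\qquad \xi:=z-b.$$
The quantities $v,y,u$ are linear in $x$, and $|z|,|\xi|\lesssim1/t$. By Lemma 5, pointwise,
$$b=wy,\qquad b-\hat b=w'u+\zeta,\qquad w,w'\in[\kappa,1],\qquad|\zeta|\le\omega. \tag{6}$$
On the error event $E_t:=\{\pi_\theta\tau\le-t\}$ we have $y\le-t/(|a|+t)=v-1$. That is,
$$u\le-1\quad\text{on }E_t. \tag{7}$$

For $S\subset[n]$, write $P_Sf:=n^{-1}\sum_{i\in S}f_i$. Norms $\|\cdot\|_p$ of functions are taken with respect to $P_S$, and $\|\cdot\|$ means $p=2$. Let $\Pi_l$ be the orthogonal projection in $L^2(P_S)$ onto polynomials in $x$ of degree at most $l$. We represent such a polynomial as $\langle\mathbf c,(1,x)^{\otimes l}\rangle$ and call it *moderate* if it has a representation with $\|\mathbf c\|_2\le4^K$.

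For a large constant $C_0\ge1$, set
$$\sigma_l^2:=\frac{C_0(d+1)^{2l+1}\iota}{nt^2},\qquad \varrho_i^{2i}:=2\varrho^{2i}+\frac{C_0\iota}{n}\quad(i\in\{1,j\}).$$

**Control of the leverage.** Let $\phi:=(1,x)^{\otimes K}$ and $\Sigma_S:=P_S\phi\phi^\top+\lambda I$. Start from $S=[n]$. As long as some $i\in S$ satisfies $\sigma_K^2\phi_i^\top\Sigma_S^{-1}\phi_i>\nu^2$, delete the first such index. Call the final set $S_\star$. It depends on the data only through the features. By Cauchy–Schwarz, every moderate $h$ of degree at most $K$ satisfies, on $S_\star$,
$$\sigma_K^2\|h\|_\infty^2\le\nu^2\big(\|h\|^2+1/n\big). \tag{8}$$

Each deletion multiplies $\det\Sigma_S$ by $1-\phi_i^\top\Sigma_S^{-1}\phi_i/n\le\exp(-\nu^2/(n\sigma_K^2))$. The $(d+1)^K$ eigenvalues of $\Sigma_S$ stay between $\lambda$ and $\lambda+(1+M^2/t^2)^K$. Since $K\le(d+1)^{K-1}$, it follows that
$$1-\frac{|S_\star|}n\lesssim\sigma_K^2(d+1)^KK\iota\lesssim\frac{(d+1)^{4K}\iota^2}{nt^2}. \tag{9}$$

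**Control of the noise.** We use two *configurations*, $(S,l,i)=([n],0,1)$ and $(S,l,i)=(S_\star,K,j)$. Note that $\log(|\Theta_\gamma||\mathcal T|)\lesssim d\iota$. Apply (T1) conditionally on the covariates, apply (T2), and take a union bound. With probability at least $1-\delta$, for all $\theta$, all $t$ and both configurations,
$$|P_S\xi f|\le\sigma_l\|f\|\quad\text{for all polynomials } f\text{ of degree at most }2l+1, \tag{10}$$
$$P_{[n]}\omega^{2i}\le\varrho_i^{2i},\qquad \mathbb P(E_t)\le2P_{[n]}(E_t)+Cd\iota/n. \tag{11}$$
We work on this event from now on.

A matrix $Q=\sum_m\mathbf c_m\mathbf c_m^\top\succeq0$ defines polynomials $h_m$ of degree at most $l$ and a weight $q:=\sum_mh_m^2$. For a function $e$ on $S$, put
$$H_e:=\sum_m\|\Pi_{l+1}(eh_m)\|^2,\qquad U^2:=P_S[qu^2],\qquad N^2:=\sigma_l^2\|q\|_\infty.$$
The quantity $H_e$ is linear in $Q$. Its square root is a seminorm in $e$, and $H_e\le P_S[qe^2]$. Moreover,
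$$H_\xi\le N^2,\qquad|P_S[q\xi u]|\le NU. \tag{12}$$
For the first inequality, take $f=\sum_mh_m\Pi_{l+1}(\xi h_m)$ in (10). Then $P_S\xi f=H_\xi$ and $\|f\|^2\le\|q\|_\infty H_\xi$. For the second, take $f=qu$.

**The tests.** Let $\Lambda^2:=2\varrho_i^2\|q\|_{i/(i-1)}+2N^2$, where the norm is the sup-norm if $i=1$. Let $F:=(1-\kappa)P_S[qv^2]$. Define
$$\Phi_A(Q):=H_{z-\hat b}-9\Lambda^2/\kappa^2,\qquad G_A:=P_S[q(z-\hat b)x],$$
$$\Phi_B(Q):=H_{z-v}-F-\eta P_Sq-C_2N^2,\qquad G_B:=P_S[q(z-\kappa v)x].$$
Both functions $\Phi$ are computable from the data, concave and positively homogeneous.

For each $t\in\mathcal T$, run test A in both configurations and test B in the second. A test maximizes its $\Phi$ over $\{Q\succeq0:\operatorname{Tr}Q\le1\}$ to accuracy $\lambda$, using (T3). If some test finds a positive value, return the corresponding $G$. Otherwise accept $\theta$. By homogeneity, acceptance implies
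$$\Phi(\mathbf c\mathbf c^\top)\le\lambda\|\mathbf c\|_2^2\le1/n\quad\text{whenever }\|\mathbf c\|_2\le4^K. \tag{13}$$

**A rejection gives a cut.** We show that $G^\top(\theta_0-\theta)\ge N^2$ for both tests.

*Test A.* By Hölder's inequality and (11), $(P_S[q\zeta^2])^{1/2}+N\le\Lambda$. Hence (6) and (12) give, for every $Q$,
$$H_{z-\hat b}^{1/2}\le U+\Lambda,\qquad G_A^\top(\theta_0-\theta)=P_S[q(z-\hat b)u]\ge U(\kappa U-\Lambda). \tag{14}$$
If $\Phi_A>0$, the first inequality gives $U\ge2\Lambda/\kappa$. The second then gives $G_A^\top(\theta_0-\theta)\ge2\Lambda^2\ge N^2$.

*Test B.* Expanding the squares and using $b=wy$,
$$2(b-\kappa v)u-(b-v)^2+(1-\kappa)v^2-\kappa u^2=(2w-w^2-\kappa)y^2\ge0.$$
Together with (12), this yields
$$2G_B^\top(\theta_0-\theta)\ge P_S[q(b-v)^2]-F+\kappa U^2-2NU\ge P_S[q(b-v)^2]-F-N^2/\kappa. \tag{15}$$
Suppose that $P_S[q(b-v)^2]\le F+3N^2/\kappa$. Then $H_{z-v}^{1/2}\le F^{1/2}+3N/\sqrt\kappa$. Since $F\le P_Sq$, we would have
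$$H_{z-v}\le(1+\eta)F+(1+1/\eta)\,9N^2/\kappa\le F+\eta P_Sq+C_2N^2,$$
that is, $\Phi_B\le0$. So if $\Phi_B>0$, the supposition fails, and (15) gives $G_B^\top(\theta_0-\theta)\ge N^2$.

In both cases $q$ does not vanish identically on $S$, because $\Phi>0$. We have $N^2\ge\|q\|_\infty/(nt^2)$ and $\|G\|_2\lesssim\|q\|_\infty M/t^2$. Thus $G\ne0$, and $G^\top(\theta_0-\theta)\ge2\gamma\|G\|_2$ if the constant in $\gamma$ is small enough.

**Control of the relative error.** Suppose that $\theta$ is accepted. Since $\|\theta_0-\theta\|_2\le4$, the powers of $u$ up to order $K$ are moderate. In test A take $q=h^2$ with $h=u^{i-1}$, so that $U^2=P_Su^{2i}$. The polynomial $hu$ has degree at most $l+1$, and therefore
$$P_S[q(z-\hat b)u]\le H_{z-\hat b}^{1/2}\,U.$$
By (13) and (14), $\kappa U\le4\Lambda/\kappa+n^{-1/2}$. Squaring gives
$$U^2\le C_1\Big(\varrho_i^2U^{2-2/i}+\sigma_l^2\|u^{2i-2}\|_\infty+1/n\Big). \tag{16}$$

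In the first configuration, (7), (11) and (16) give
$$\mathbb P(E_t)\lesssim\varrho^2+\frac{d\iota}{nt^2}. \tag{17}$$
In the second, use $u^{2j-2}\le1+u^{2j}$ and (8) to get
$$\sigma_K^2\|u^{2j-2}\|_\infty\le\sigma_K^2+\nu^2(U^2+1/n).$$
Recall that $C_1\nu^2\le1/4$. Also, either $U^{2/j}\le4C_1\varrho_j^2$, or the first term on the right of (16) is at most $U^2/4$. Hence
$$P_{S_\star}u^{2j}\le(4C_1)^j\varrho_j^{2j}+C\sigma_K^2. \tag{18}$$

**Control of the sign.** Put
$$\chi:=y-\alpha v,\qquad \ell:=\frac{1-\alpha\chi}{1+\alpha^2},\qquad h:=u^j\ell^k,\qquad q:=h^2.$$
The affine form $\ell$ has coefficient norm at most $2$, so $h$ is moderate. The polynomial $f:=(\kappa y-v)h$ has degree at most $K+1$. Therefore, on $S=S_\star$,
$$H_{b-v}\ge2P_S[(b-v)hf]-\|f\|^2=P_S\big[q\{(b-v)^2-(b-\kappa y)^2\}\big]\ge P_S\big[q(v^2-2vy_++\kappa^2y^2)\big].$$
The last step uses $b\le y_+$ and $by\ge\kappa y^2$. In the other direction, (12), (13), (8) and the choice of $\nu$ give
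$$H_{b-v}\le(1+\eta)H_{z-v}+\frac{2N^2}\eta\le F+3\eta P_Sq+\Big(2C_2+\frac2\eta\Big)N^2+\frac2n\le F+4\eta P_Sq+\frac3n.$$
Let $V:=\kappa^2(v^2+y^2)-2vy_+$. The two displays imply
$$P_S[q(V-4\eta)]\le3/n. \tag{19}$$

We bound $V$ in three regions.

- If $\chi\le-\alpha/2$, then $2vy_+\le\kappa^2v^2/2$. So $V\ge\kappa^2(v^2+y^2)/2\ge\alpha\chi^2\ge8\eta$.
- If $\chi\ge1/\alpha$, then $y\ge1/\alpha$ and $2vy\le\kappa^2y^2/2$. So $V\ge2/\alpha\ge8\eta$.
- Otherwise, $V\ge\kappa^2y^2-2|y|\ge-\kappa^{-2}$ and $0\le\ell\le1-\alpha^2/4$.

On $E_t$ we have $\chi\le(1-\alpha)v-1\le-\alpha$. Thus $E_t$ lies in the first region, and on it $\ell\ge1$ and $q\ge1$. From (19),
$$4\eta P_{S_\star}(E_t)\le(\kappa^{-2}+1)(1-\alpha^2/4)^{2k}P_{S_\star}u^{2j}+3/n.$$
Combining this with (18), (9) and (11), we obtain
$$\mathbb P(E_t)\lesssim C^je^{-ck}\varrho^{2j}+\frac{A}{nt^2},\qquad A:=C^j(d+1)^{4K}\iota^2. \tag{20}$$

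**Control of the regret.** By (5),
$$\operatorname{Reg}(\pi_\theta)\lesssim t_{\min}+\sum_{t\in\mathcal T}t\,\mathbb P(E_t).$$
Inserting (17) proves (2). Taking the smaller of (17) and (20) gives
$$\mathbb P(E_t)\lesssim\frac{d\iota}{nt^2}+C^je^{-ck}\varrho^{2j}+\min\Big\{\varrho^2,\frac A{nt^2}\Big\}.$$
Summing two geometric series shows that $\sum_{t}\min\{\varrho^2t,A/(nt)\}\lesssim\varrho\sqrt{A/n}$. This proves (3) and completes the proof of Proposition 6. ∎

*Proof of Theorem 1.* Run the ellipsoid method from the ball of radius $2$ about the origin. At a center $\theta_c$ with $\|\theta_c\|_2>2$, set $G=-\theta_c$. Otherwise, round $\theta_c$ to a point $\theta\in\Theta_\gamma$ within distance $\gamma$, and call Proposition 6. Stop if $\theta$ is accepted. If it is not, keep the half-space $\{\vartheta:G^\top(\vartheta-\theta_c)\ge0\}$.

Every such half-space contains the ball of radius $\gamma$ about $\theta_0$. By (T3), some point is accepted within $O(d^2\log(2/\gamma))$ steps. We halt after this many steps in any case. On rational data, evaluating $m_{\hat g}$ to accuracy $t/n$ adds $1/n$ to $\omega$ and changes only constants. The remaining steps are rational linear algebra and ellipsoid iterations, so the bit complexity is also polynomial.

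It remains to deduce (4). Since $\omega\le1$ and $2j\ge p$, we may take $\varrho^{2j}=\min\{1,(Rr)^p\}$. For $p\le2$ and $k=0$, use (2). In general, let $D:=(d+1)^{2K}\iota$. If $\varrho D\le1$, then $\varrho D/\sqrt n\le n^{-1/2}$. Otherwise,
$$\varrho D/\sqrt n\le\varrho^{2j}D^{2j}/\sqrt n\le e^{-ck}\varrho^{2j}$$
by the condition on $n$, where we take $c\le1/2$. In both cases (3) implies (4). ∎

## B Proofs of Theorems 2 and 3

*Proof of Lemma 7.* Consider the plane curves
$$\Gamma_\tau(g):=\Big(\frac{\mu(g+\tau)+\mu(g-\tau)}2,\ \frac{\mu(g+\tau)-\mu(g-\tau)}{2\tau}\Big),\qquad\Gamma_0:=(\mu,\mu').$$
At $g_\star$ we have $\det(\Gamma_0',\Gamma_0'')=(\mu')^2(\log\mu')''\ne0$. By Taylor's theorem, for small $\rho$, the triangle with vertices $\Gamma_0(g_\star)$ and $\Gamma_0(g_\star\pm\rho)$ has area at least $c\rho^3$ and sides at most $C\rho$. It therefore contains a disc of radius $c\rho^2$ about its centroid, which we call $(\bar\mu,\bar\beta)$.

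We have $\|\Gamma_\tau-\Gamma_0\|_2\le C\tau^2$. Comparing support functions, the triangle formed from $\Gamma_\tau$ contains the concentric disc of radius $c\rho^2-C\tau^2$. If $c_0$ is small, this disc contains $(\bar\mu,\bar\beta w)$. The barycentric coordinates of that point give the law of $g$. ∎

**From distortions to instances.** Fix $\rho\le r_0$ and $\alpha\le1$, and put $\eta:=c_0\rho^2$. A *template* consists of three objects:

- a finitely supported law for a nonzero vector $X$ with $\|X\|_2\le d^2$;
- a vector $\theta_0$ with $\|\theta_0\|_2\le1$ and $|\tau|\le c_0\rho$;
- a function $w(X)\in[1-\eta,1+\eta]$.

Write $\Delta:=\bar\beta w\tau$ and $\Delta_-:=\max\{-\Delta,0\}$. Their expectations are taken under the template.

A template defines a random instance. Let $W=(X,\Xi)$, where $\Xi$ is independent and uniform on $[2^d]$. With probability $1-\alpha$, set $X=0$ and $g_0=g_\star$. Otherwise draw $X$ from the template. For $x\ne0$, choose the values $g_0(x,\xi)$ independently over all $(x,\xi)$, from the laws in Lemma 7. Every realization is an instance with $|\hat g-g_0|\le\rho$ and $\mathbb P(\hat g\ne g_0)\le\alpha$.

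Let $\bar P$ be the law of one observation, averaged over $g_0$. On $\{X\ne0\}$,
$$\bar P(Y=1\mid W,T)=\bar\mu+T\Delta(X).$$
Define the value of a rule as $\mathcal V(\pi):=\mathbb E_{\bar P}[\pi TY\mid X\ne0]$.

**Lemma 8.** *If $\mathcal V(\pi)<\mathbb E\Delta+\mathbb E\Delta_-$, then $\operatorname{Reg}(\pi)\ge\kappa\alpha\,\mathbb E\Delta_-/2$ for every realization of $g_0$.*

*Proof.* We have
$$\mathcal V(\pi)=\mathbb E\Delta+2\mathbb E\Delta_--2\,\mathbb E\big[|\Delta|\mathbf 1\{\pi\tau<0\}\mid X\ne0\big].$$
The last expectation therefore exceeds $\mathbb E\Delta_-/2$. Now use $|\Delta|\le2L|\tau|$ and (5). ∎

### B.1 Reduction from noisy XOR

For $x$ uniform on $\{-1,1\}^K$, let $\bar x$ be the mean of its coordinates, and put $\tau_0(x):=1+2\bar x$.

**Lemma 9.** *If $l\ge1$ and $K\ge C_\eta l$, there is a symmetric function $w:\{-1,1\}^K\to[1-\eta,1+\eta]$ such that $F:=w\tau_0$ has no Fourier coefficients at levels $1,\dots,l$.*

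*Proof.* Let $h$ lie in the span of these levels. Hoeffding's inequality gives $\mathbb P(|2\bar x|>\eta/4)\le2e^{-K\eta^2/128}$. By Cauchy–Schwarz and (T4),
$$\mathbb E|2\bar xh|\le\frac\eta4\|h\|_1+2\big(2e^{-K\eta^2/128}\big)^{1/2}3^l\|h\|_1\le\frac\eta2\|h\|_1.$$
In particular, $\|\tau_0h\|_1\ge\|h\|_1/2$. Since $\mathbb Eh=0$, it follows that $|\mathbb E\tau_0h|\le\eta\|\tau_0h\|_1$.

By the Hahn–Banach theorem, there is $v$ with $\|v\|_\infty\le\eta$ and $\mathbb E[v\tau_0h]=\mathbb E[\tau_0h]$ for all such $h$. Take $w=1-v$ and average it over permutations of the coordinates. ∎

*Proof of Theorem 2.* Take $\rho=r_0$ and $\alpha=r^p$, so that $\|\hat g-g_0\|_{L^p}\le r$. Let $m=O(s)$ be a multiple of $4$, with $m\ge16s$, for which Conjecture X holds. Apply Lemma 9 with $l=3m$ and $K=O(s)$. Then
$$|F|\le6,\qquad \mathbb EF\ge1-3\eta>0,\qquad \mathbb EF_-\ge2^{-K-1}.$$

*Step 1: the template.* Fix $\varsigma\in\{-1,1\}^{d-1}$. Draw distinct indices $i_1,\dots,i_K\in[d-1]$ uniformly, and draw independent uniform signs $\epsilon_1,\dots,\epsilon_K$. With $\beta:=c\,4^{-K}$ for a small constant $c$, set
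$$X:=d\Big(1,\sum_{a=1}^K\epsilon_ae_{i_a}\Big),\qquad\theta_0:=\frac\beta d\Big(1,\frac{2\varsigma}K\Big).$$
The variables $x_a:=\epsilon_a\varsigma_{i_a}$ are uniform on the cube, and $\tau=\beta\tau_0(x)$. Since $w$ is symmetric, $w(x)$ is a function of $X$. For large $d$ this is a template with
$$\Delta=\bar\beta\beta F(x),\qquad\mathbb E\Delta>0,\qquad\mathbb E\Delta_-\ge e^{-Cs}.$$

*Step 2: shorter equations.* Take $m$-XOR equations on $N=d-1+m/4$ variables. Call the last $m/4$ variables special, and guess their values.

For $0\le a\le m/4$, read fresh equations until one contains the first $a$ special variables and no other special variable. Delete these variables and multiply the sign by their guessed values. This takes $O_m(N^{m/4})$ equations in expectation. In the planted case with a correct guess, the result is a planted $(m-a)$-XOR equation on $[d-1]$. In the null case it is a null equation, whatever the guess.

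*Step 3: simulating observations.* We generate $X$ together with a bounded unbiased estimate $\tilde F$ of $F(x)$. Draw $J\subset[K]$ uniformly, and draw the signs $\epsilon_a$.

If $|J|\le3m$, draw the indices directly and set $\tilde F:=2^K\hat F(J)$. This is zero unless $J=\emptyset$.

If $|J|>3m$, split $J$ into $\lceil|J|/m\rceil$ blocks with sizes in $[3m/4,m]$. This is possible because there are at least four blocks. Fill each block, in random order, with the indices of an equation from Step 2. Fill the other positions with uniform indices. If an index repeats, start again with the same $J$. Set
$$\tilde F:=2^K\hat F(J)\prod_{a\in J}\epsilon_a\prod_{\text{blocks}}\big(2\times\text{sign of the equation}\big).$$

The indices are uniform and distinct, independently of $J$, and $|\tilde F|\le6\cdot4^K$. In the planted case with a correct guess,
$$\mathbb E[\tilde F\mid X]=\sum_J\hat F(J)\prod_{a\in J}x_a=F(x).$$
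In the null case, $\mathbb E[\tilde F\mid X]=\mathbb EF$.

Draw $\Xi$ and $T$, and set $Y=1$ with probability $\bar\mu+T\bar\beta\beta\tilde F$. This number lies in $[0,1]$ by the choice of $\beta$. Finally, mix in observations with $X=0$ at rate $1-\alpha$.

In the planted case with a correct guess, we obtain independent draws from $\bar P$. In the null case, $(T,Y)$ is independent of $W$ given $X\ne0$, and $TY$ has mean $\mathbb E\Delta$. Every rule then has value at most $\mathbb E\Delta$.

*Step 4: the distinguisher.* For each of the $2^{m/4}$ guesses, run the learner on $d^s$ simulated observations. Estimate the value of its rule from $d$ fresh observations with $X\ne0$. Answer "planted" if some estimate exceeds $\mathbb E\Delta+\mathbb E\Delta_-/2$.

The expected number of equations used is $O_s(N^{s+m/4})=o(N^{m/3})$, so they suffice with probability $1-o(1)$. Real constants can be hard-wired to $d$ bits, at a cost $o(1)$ in total variation. The test is therefore a polynomial-size circuit. In the null case it answers "planted" with probability $o(1)$, because $\mathbb E\Delta_-$ does not depend on $d$.

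Now suppose that, for infinitely many $d$ and some $r=r_d$, the learner has regret below $\kappa r^p\,\mathbb E\Delta_-/2$ with probability at least $2/3$ on every instance with $L^p$ error at most $r$. When the $\Xi_i$ are distinct, a sample from the random instance has the same law as a sample from $\bar P$. The two laws thus differ by at most $d^{2s}2^{-d}$ in total variation. By Lemma 8, in the planted case the test answers "planted" with probability at least $2/3-o(1)$. This contradicts Conjecture X. ∎

### B.2 Statistical queries

To obtain the right dependence on $\rho$, we need a larger harmed subgroup than the uniform cube provides. We construct it from a linear code.

**Lemma 10.** *Let $l\ge1$, $D:=3(l+1)$ and $K:=\lceil8D/\eta\rceil$. For some prime power $2<q\le C\eta^{-2}$, there are $a_1,\dots,a_{2K}\in\mathbb F_q^D$ such that*

1. *any $l+1$ of them are linearly independent;*
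2. *every $v\ne0$ satisfies $a_i\cdot v=0$ for fewer than $2D$ indices $i$.*

*Proof.* Draw the vectors independently and uniformly. The two properties fail with probabilities at most
$$\binom{2K}{l+1}q^{\,l+1-D}\le\Big(\frac{2eK}{(l+1)q^2}\Big)^{l+1}\qquad\text{and}\qquad q^D\binom{2K}{2D}q^{-2D}\le\Big(\frac{(eK/D)^2}q\Big)^D.$$
Both are below $1/2$ when $q$ is a power of two that exceeds a large constant times $\eta^{-2}$. ∎

*Proof of Theorem 3.* Apply Lemma 10 with $l=12k$.

*Step 1: the template.* Let $v$ be uniform on $\mathbb F_q^D$, and put $x_i:=\mathbf 1\{a_i\cdot v=0\}$. These variables are $(l+1)$-wise independent Bernoulli$(1/q)$. Define
$$\tau_0:=1-\frac2K\sum_{i\le K}x_i,\qquad\tilde F:=1-\frac2K\sum_{i>K}x_i,\qquad F:=\mathbb E[\tilde F\mid x_1,\dots,x_K].$$
If $v\ne0$, both $\tau_0$ and $\tilde F$ lie in $[1-\eta/2,1]$. If $v=0$, both equal $-1$. Hence $F=w\tau_0$ with $|w-1|\le\eta$. Moreover, $\mathbb EF=1-2/q>0$ and $\mathbb EF_-=q^{-D}$.

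Let $I$ be an ordered set of $K$ positions in $[d-1]$. Form $X'\in\{0,1\}^{d-1}$ by placing $x_1,\dots,x_K$ at these positions and independent Bernoulli$(1/q)$ variables elsewhere. With $\beta:=c_0\rho/3$, set
$$X:=(1,X'),\qquad\theta_0:=\beta\,(1,-2\cdot\mathbf 1_I/K).$$
This is a template with $\Delta=\bar\beta\beta F$ and $\mathbb E\Delta_-\ge\rho^{C'k}$. The condition on $d$, with $C$ large enough, ensures that
$$\mathbb E\Delta_->d^{-k},\qquad qK^2/(d-1)\le d^{-1/2},\qquad2^{-d/2}\le d^{-3k}.$$

Write $\bar P_I$ for the averaged law. Let $P_0$ agree with it on $\{X=0\}$. On $\{X\ne0\}$, let $P_0$ have independent Bernoulli$(1/q)$ coordinates and $P_0(Y=1\mid W,T)=\bar\mu+T\,\mathbb E\Delta$.

*Step 2: one query.* Fix $|\phi|\le1$ and condition on $X\ne0$. Averaging over $(\Xi,T,Y)$ gives bounded functions $\phi_0,\phi_1$ of $X'$, not depending on $I$, such that
$$\mathbb E_{\bar P_I}\phi=\mathbb E_{\bar P_I}[\phi_0+F\phi_1],\qquad\mathbb E_{P_0}\phi=\mathbb E_{P_0}[\phi_0+(\mathbb EF)\phi_1].$$
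Expand $\phi_0$ and $\phi_1$ in the orthonormal basis $\chi_J$ of products of standardized coordinates under $P_0$. We have $|\chi_J|\le q^{|J|/2}$.

Let $J\ne\emptyset$. Under $\bar P_I$, both $\chi_J$ and $F\chi_J$ have mean zero if $J\not\subset I$, because the other coordinates are independent. They also have mean zero if $J\subset I$ and $|J|\le l$, by $(l+1)$-wise independence. Consequently,
$$\big|\mathbb E_{\bar P_I}\phi-\mathbb E_{P_0}\phi\big|\le\sum_{J\subset I,\ |J|>l}q^{|J|/2}\big(|\hat\phi_0(J)|+|\hat\phi_1(J)|\big).$$
Now draw $I$ uniformly. A set of size $a$ lies in $I$ with probability $\binom Ka/\binom{d-1}a$. By Cauchy–Schwarz and Parseval's identity, the mean of the right side is at most
$$C\sum_{a=l+1}^Kq^{a/2}\binom Ka\binom{d-1}a^{-1/2}\le C\sum_{a>l}\Big(\frac{qK^2}{d-1}\Big)^{a/2}\le Cd^{-3k}. \tag{21}$$
Removing the conditioning multiplies the difference by $\alpha\le1$.

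Given $I$, the mean of $\phi$ under the realized instance differs from $\mathbb E_{\bar P_I}\phi$ by an average of $2^d$ independent, bounded, centered terms, one for each value of $\Xi$. The expected size of this difference is at most $C2^{-d/2}\le Cd^{-3k}$.

*Step 3: the learner.* Fix the learner's randomness and answer every query with its mean under $P_0$. The resulting queries and output $\pi$ do not depend on $(I,g_0)$. Apply Step 2 to these queries, and apply (21) to $\phi=\pi TY$. By Markov's inequality and a union bound, the following hold with probability at least $1-Cd^{-k}\ge1/2$:

- every answer is within $d^{-k}$ of the true mean under the realized instance;
- $\mathcal V(\pi)\le\mathbb E_{P_0}[\pi TY\mid X\ne0]+d^{-k}<\mathbb E\Delta+\mathbb E\Delta_-$.

Lemma 8 then gives $\operatorname{Reg}(\pi)\ge\alpha\rho^{Ck}$. Use the oracle that returns the mean under $P_0$ whenever this is a valid answer. Averaging over $(I,g_0)$ produces a fixed instance on which the learner incurs this regret with probability at least $1/2$. ∎

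## C Technical Tools

**(T1) Projected noise.** Let $\xi_i$ be independent and centered, with $|\xi_i|\le A$. Let $\mathcal F$ be a fixed $D$-dimensional space of functions on $S\subset[n]$. With probability at least $1-e^{-x}$,
$$|P_S\xi f|\le CA\sqrt{(D+x)/n}\,\|f\|\quad\text{for all }f\in\mathcal F.$$
This follows from Hoeffding's inequality on a $1/2$-net of the unit sphere of $\mathcal F$, which can be taken to have at most $5^D$ points.

**(T2) Relative deviations.** Let $f$ take values in $[0,1]$, and let $x\ge1$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$P_{[n]}f\le2\,\mathbb Ef+Cx/n\qquad\text{and}\qquad\mathbb Ef\le2P_{[n]}f+Cx/n.$$

**(T3) Ellipsoid method** (Grötschel et al., 1988, Chapters 3 and 4). Half of an ellipsoid in $\mathbb R^d$ is contained in a computable ellipsoid whose volume is smaller by a factor $e^{-c/d}$. A concave Lipschitz function, given by an approximate evaluation oracle, can be maximized over $\{Q\succeq0:\operatorname{Tr}Q\le1\}$ to accuracy $\lambda$. The time required is polynomial in the matrix size, $\log(1/\lambda)$ and the logarithm of the Lipschitz constant.

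**(T4) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $h$ of degree at most $l$ on the uniform cube satisfies $\|h\|_4\le3^{l/2}\|h\|_2$. By Hölder's inequality, it follows that $\|h\|_2\le3^l\|h\|_1$.
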